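# The Cost of Ill-Conditioning in Graphical Model Learning for Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long a record is needed to learn the conditional independence graph of a $p$-dimensional stationary Gaussian time series whose power spectral density (PSD) may be badly conditioned. Suppose that the degree is at most a fixed $d\ge2$, the entries of the inverse PSD lie in a fixed, sufficiently large Hölder ball of order $\alpha\ge1/2$, the eigenvalues of the PSD are at most $\beta\ge8$, and every edge has strength at least $\kappa\le1/4$. Up to constants depending on $d$ and the ball, the necessary and sufficient record length is
$$
\Big(\frac{\beta}{\kappa}\Big)^{1/(2\alpha)}+\frac{\ln p}{\kappa^2}+\frac{\sqrt{\ln p}}{\kappa^{2+1/(2\alpha)}} .
$$
The first term has no counterpart for i.i.d. data. Below it, two different graphs can generate exactly the same distribution of observations. We also find the minimax Frobenius risk for the inverse PSD, including its dependence on $\beta$. The optimal estimators search over $p^{O(d)}$ sets of nodes. They do not use $\beta$ and need no incoherence or mixing condition.

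## 1. Introduction

A graphical model records which variables remain dependent once all the others are known. Let $x(t)\in\mathbb R^p$, $t\in\mathbb Z$, be a zero-mean stationary Gaussian series with PSD
$$S(f)=\sum_\tau \mathbb E\{x(t+\tau)x(t)^\top\}e^{-\mathrm i2\pi f\tau}.$$
Its conditional independence graph (CIG) has node set $[p]$. The pair $\{i,j\}$ is absent from the edge set $\mathcal E$ when the entire series $x_i$ and $x_j$ are independent given all the other series. By [2], this happens exactly when the $(i,j)$ entry of $\Phi(f)=S(f)^{-1}$ vanishes at every frequency. We wish to estimate $\mathcal E$ and $\Phi$ from $x(0),\dots,x(n-1)$.

High-dimensional methods for this problem include neighborhood regression [3], penalized likelihood [4, 5, 7], constrained inversion [6] and debiased tests [8, 9]. Our starting point is Tugnait's log-sum penalized likelihood [1]. The guarantees for these methods rely on an upper bound $\beta$ for the eigenvalues of $S$ and on weak temporal dependence. In [1], the error bound is multiplied by the largest diagonal entry of $S$, which can be of order $\beta$. In [8, Prop. 3.1], the required sample size is $\beta^3\ln p$ times a measure of memory. Yet $\beta$ is large whenever some series are nearly collinear or highly persistent. The lower bound of [10] has order $\kappa^{-2}\ln p$ for edges of strength $\kappa$, and does not say whether any dependence on $\beta$ is needed.

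For i.i.d. data none is needed. Misra, Vuffray and Lokhov [11] recover a graph of degree $d$ from $O(d\kappa^{-2}\ln p)$ samples, whatever the condition number. Guarantees free of the mixing time have since been obtained for Glauber dynamics, a parametric Markov model [12, 13].

We show that nonparametric time series behave differently. For bounded degree and an inverse PSD of Hölder order $\alpha\ge1/2$, we find the exact cost of ill-conditioning up to constants. It is polynomial in $\beta$, and no estimator avoids it. However, it is added to the usual statistical cost and does not multiply it. For example, if $\alpha=2$, the order of the optimal Frobenius risk is unaffected by $\beta$ up to $\beta=n^{3.6}$, while consistent estimation is impossible at $\beta=n^4$.

The terms in our rates that do not involve $\beta$ have forms familiar from nonparametric estimation, testing and variable selection [14, 15, 22]. The contribution here is the dependence on $\beta$. Several ingredients have precedents:

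- The search over conditioning sets adapts the support test of [11].
- Conditioning on a noisy copy of the data is the device behind data fission [18]. We use it to regularize a regression filter.
- Local approximation of a filter in frequency is used in system identification [19].
- A bias equal to a product of two regression errors appears in conditional independence testing [17] and in variance function estimation [16]. The $n^{-4\alpha}$ term in [16] is the closest analogue of our term $\beta^2n^{-4\alpha}$.

*Notation.* The superscript $H$ is the conjugate transpose. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|g\|_2^2=\int_0^1\|g(f)\|_F^2\,df$. The distance from $f$ to $\mathbb Z$ is $|f|_{\mathbb T}$. With $q=\lceil\alpha\rceil-1$, the Hölder norm of a 1-periodic function is
$$\|g\|_{C^\alpha}=\max_{0\le\ell\le q}\sup_f|g^{(\ell)}(f)|+\sup_{f\ne f'}\frac{|g^{(q)}(f)-g^{(q)}(f')|}{|f-f'|^{\alpha-q}}.$$
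The series obtained by filtering $z$ with transfer function $G$ is $G*z$. For gradients and covariance bounds, complex vectors are regarded as real vectors of twice the dimension.

## 2. Penalized Log-Likelihood Under Ill-Conditioning

The method of [1] averages the periodogram over $M$ frequency bands, giving matrices $\hat S_1,\dots,\hat S_M$. It then minimizes
$$\sum_{b=1}^M\big[\operatorname{tr}(\hat S_b\Phi_b)-\ln\det\Phi_b\big]$$
plus a sparse-group log-sum penalty. The expectation of the displayed sum is minimized at $\Phi_b=(\mathbb E\hat S_b)^{-1}$. When $\beta$ is large, this target can be far from $\Phi$.

To see this, let $x_1$ be white with variance $\sigma^2=\beta/4$. Put $x_2(t)=x_1(t-1)+u(t)$, where $u$ is independent unit white noise. Then $\Phi$ is a trigonometric polynomial of degree one and $\Phi_{22}=1$. For every bandwidth, $\mathbb E\hat S_b$ has diagonal $(\sigma^2,\sigma^2+1)$, and its off-diagonal entry has modulus at most $\sigma^2(1-1/n)$. Hence
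$$[(\mathbb E\hat S_b)^{-1}]_{22}\le\frac1{1+\beta/(4n)} .$$
The bias stays of constant order unless $n\gg\beta$, although $\Phi$ is infinitely smooth. We therefore remove the high-variance part of the data before forming a periodogram.

## 3. Proposed Residual Periodogram

Fix a smoothness $\alpha$, a degree bound $d$ and a number of bands $M$. Set
$$J=(4d+2)(q+1)+1,\qquad K=\Big\lfloor\frac{n}{(2J+2)M}\Big\rfloor,\qquad m=MK .$$
Segment $s$ consists of the times $sm,\dots,(s+1)m-1$, for $0\le s\le2J+1$.

Fix a smooth function $h$ with compact support in $(0,1)$ such that $0\le h\le2$ and $\int h^2=1$. Let $h_m(t)$ be $h(t/m)$ rescaled so that $\sum_th_m(t)^2=1$. The tapered Fourier transform of a series $a$ on segment $s$ is
$$D_{s,k}[a]=\sum_{t=0}^{m-1}h_m(t)\,a(sm+t)\,e^{-\mathrm i2\pi kt/m},\qquad 0\le k<m .$$

Take a pair $A=\{i,j\}$ and a set $T\subset[p]\setminus A$ with $|T|\le4d$.

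**Step (a): add noise.** Generate standard white Gaussian noise $w(t)\in\mathbb R^p$, independent of $x$. The regressors are
$$z=(x_A+w_A,\;x_T).$$
They include a noisy copy of the pair under study.

**Step (b): cancel the regressors.** For each $k$, choose a unit vector $v_k\in\mathbb C^J$, as a measurable function of $z$, such that
$$\sum_{s=1}^Jv_{k,s}\,D_{s,k}[z(\cdot-\ell)]=0,\qquad \ell=0,\dots,q. \tag{1}$$
There are at most $J-1$ scalar equations, so such a vector exists. Define
$$y_k=\sum_{s=1}^Jv_{k,s}\,D_{s,k}[x_A]\in\mathbb C^2 .$$

**Step (c): smooth.** Divide $[0,1)$ into $M$ equal bands. Each contains $K$ of the cells $[k/m,(k+1)/m)$. Let $\mathcal P$ be the orthogonal projection of $L^2[0,1)$ onto the functions that are polynomials of degree at most $q$ on each band. Apply $\mathcal P$ entrywise to the step function that equals $y_ky_k^H$ on cell $k$, and call the result $\hat\Psi$.

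Repeat steps (b) and (c) on segments $J+2,\dots,2J+1$ to obtain $y_k'$ and $\hat\Psi'$. Both $\hat\Psi$ and $\hat\Psi'$ are meant to estimate
$$\Psi=(I+\Phi_{AA})^{-1}.$$
The off-diagonal entry of $\Psi$ vanishes exactly where $\Phi_{ij}$ does.

## 4. Edge Selection and Inverse PSD Estimation

In this section $T$ and $T'$ range over the subsets of $[p]\setminus A$ with at most $2d$ elements. The number $B$ bounds the Hölder norms of the entries of $\Phi$, and $\kappa$ is the minimum edge strength.

### 4.1. Edge selection

For each conditioning set, compute
$$Q=\operatorname{Re}\int_0^1\hat\Psi_{ij}(f)\,\overline{\hat\Psi'_{ij}(f)}\,df .$$
Superscripts will indicate the conditioning set. With $\kappa_0=\kappa/(1+B)^2$, put $\{i,j\}$ in $\hat{\mathcal E}$ if and only if
$$\max_T\min_{T'}Q^{T\cup T'}>\kappa_0^2/16. \tag{2}$$

### 4.2. Inverse PSD estimation

Clip the eigenvalues of the Hermitian matrix $\hat\Psi(f)$ to $[(1+2B)^{-1},1]$, invert it, and subtract $I$. This gives an estimate of $\Phi_{AA}$ for each conditioning set. Retain $\hat\Phi_{AA}^{\hat T}$, where
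$$\hat T\in\arg\min_T\max_{T'}\big\|\hat\Phi_{AA}^{T\cup T'}-\hat\Phi_{AA}^{T}\big\|_2. \tag{3}$$
Read each diagonal entry from one fixed pair containing that node. In each row, keep the diagonal entry and the $d$ off-diagonal entries of largest $L^2$ norm, and set any others to zero. The result is $\hat\Phi$.

## 5. Consistency and Optimality

Fix $\alpha\ge1/2$, $d\ge2$ and $B\ge B_0(\alpha)$. The constant $B_0(\alpha)$ only has to be large enough to accommodate the examples of Section 6.3. Throughout, $p\ge3$, $\beta\ge8$ and $0<\kappa\le1/4$. Positive constants $c,C,c_1,C_1,\dots$ depend only on $\alpha,d,B$. Consider the following assumptions.

- **(A1)** $\|\Phi_{ij}\|_{C^\alpha}\le B$ for all $i,j$.
- **(A2)** Every node of the CIG has degree at most $d$.
- **(A3)** $0\prec S(f)\preceq\beta I$ for all $f$.
- **(A4)** $\|\Phi_{ij}\|_2\ge\kappa$ for every edge $\{i,j\}$.

Let $\mathcal F(p,\beta)$ be the class of zero-mean real stationary Gaussian series satisfying (A1)–(A3). Let $\mathcal F(p,\beta,\kappa)$ be the subclass that also satisfies (A4). Assumptions (A1) and (A2) imply $S\succeq I/((d+1)B)$. Thus $\beta$ is, up to a constant, a bound on the condition number.

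**Theorem 1 (Graph recovery).** *Let*
$$N=\Big(\frac{\beta}{\kappa}\Big)^{1/(2\alpha)}+\frac{\ln p}{\kappa^2}+\frac{\sqrt{\ln p}}{\kappa^{2+1/(2\alpha)}} .$$

*(a) If $n\ge CN$, rule (2) with $M=\lceil C_1\kappa^{-1/\alpha}\rceil$ satisfies $\mathbb P(\hat{\mathcal E}=\mathcal E)\ge1-1/p$ for every series in $\mathcal F(p,\beta,\kappa)$.*

*(b) If $n\le cN$, every estimator, randomized or not, fails with probability at least $1/3$ for some series in $\mathcal F(p,\beta,\kappa)$.*

*(c) If $n\le(\beta/\kappa)^{1/(2\alpha)}$, there are two series in $\mathcal F(p,\beta,\kappa)$ with different graphs for which $(x(0),\dots,x(n-1))$ has the same distribution.*

**Theorem 2 (Frobenius risk).** *Let $\delta^2=n^{-2\alpha/(2\alpha+1)}+(\ln p)/n$. Then*
$$\inf_{\tilde\Phi}\ \sup_{\mathcal F(p,\beta)}\ \frac1p\,\mathbb E\|\tilde\Phi-\Phi\|_2^2\ \asymp\ \min\Big\{1,\ \delta^2+\frac{\beta^2}{n^{4\alpha}}\Big\},$$
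*where the infimum is over all estimators, randomized or not. The upper bound is attained by $\hat\Phi$ with $M=\lceil c_1\delta^{-1/\alpha}\rceil$ when $\delta^2\le c_1$, and by the zero estimator otherwise.*

**Remark 1.** By Theorem 2, the minimax risk tends to zero if and only if $\ln p=o(n)$ and $\beta=o(n^{2\alpha})$. Its order does not depend on $\beta$ while $\beta\le n^{2\alpha}\delta$. Both theorems concern the exact law of the record. In contrast with [1], Fourier coefficients are not treated as independent, and the PSD is not treated as constant on bands. On the other hand, [1] bounds only the number of edges, whereas we bound the degree.

**Remark 2.** The record may be much shorter than the correlation time. The class allows an AR(1) component with coefficient $1-\beta^{-1/2}$, whose correlation time is of order $\sqrt\beta$. For $\alpha>1$ and fixed $p,\kappa$, Theorem 1 needs only $O(\beta^{1/(2\alpha)})=o(\sqrt\beta)$ observations.

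**Remark 3.** Stronger smoothness does not restore the i.i.d. result of [11]. In the examples that prove Theorem 1(c), the Fourier coefficients of the entries of $\Phi$ are at most $4$ in modulus at lag $0$, at most $4\sqrt{\kappa/\beta}$ at lags $\pm n$, and zero elsewhere. Replace (A1) by any strictly positive bound $\psi(|\tau|)$ on the lag-$\tau$ coefficients, with $\psi(0)\ge4$. The graph is then unidentifiable from $n$ observations once $\beta\ge16\kappa/\psi(n)^2$.

## 6. Proofs

We use three standard facts. Let $\xi\in\mathbb R^D$ be a centered Gaussian vector with covariance at most $\sigma^2I$. Let $F,F'$ be locally Lipschitz functions whose gradients grow at most polynomially.

- **(G1)** $\mathbb P\{|\xi|>\sigma(\sqrt D+\sqrt{2\nu})\}\le e^{-\nu}$ for $\nu>0$.
- **(G2)** $\|F(\xi)-\mathbb EF(\xi)\|_{L^r}\le C\sigma\sqrt r\,\big\||\nabla F(\xi)|\big\|_{L^r}$ for $r\ge2$ [20].
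- **(G3)** If $\xi,\xi'$ are jointly Gaussian with cross-covariance $\Sigma$, the covariance interpolation formula [21] gives
$$|\operatorname{Cov}(F(\xi),F'(\xi'))|\le\|\Sigma\|\,\big\||\nabla F(\xi)|\big\|_{L^2}\big\||\nabla F'(\xi')|\big\|_{L^2}.$$

### 6.1. Analysis of the residual periodogram

Let $T_A$ be the set of nodes outside $A$ that are adjacent to $i$ or $j$. Then $|T_A|\le2d$. Call a conditioning set *admissible* if it contains $T_A$. In this subsection $x\in\mathcal F(p,\beta)$ and the conditioning set $T$ is admissible.

The first lemma explains step (a). Regression of $x_A$ on $x_T$ alone would involve $\Phi_{AA}^{-1}$, which can be large and rough. The noisy copy replaces it by $(I+\Phi_{AA})^{-1}$.

**Lemma 1.** *We have $x_A=G*z+u$, where $G=\Psi\,[\,I,\ -\Phi_{AT}\,]$ and $u$ is a stationary Gaussian series with PSD $\Psi\preceq I$, independent of the entire series $z$. The entries of $G$ and $\Psi$ have $C^\alpha$ norm at most $C$. Moreover, $|\Psi_{ij}|\ge|\Phi_{ij}|/(1+B)^2$, and the PSD of $z$ is at most $(\beta+1)I$.*

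*Proof.* Put $e=\Phi*x$. Its PSD is $\Phi$, and its cross-spectrum with $x$ is $\Phi S=I$. Admissibility gives $e_A=\Phi_{AA}*x_A+\Phi_{AT}*x_T$. Therefore
$$u:=x_A-G*z=\Psi*(e_A-w_A).$$
The cross-spectrum of $e_A-w_A$ with $x_A+w_A$ is $I-I=0$. Its cross-spectrum with $x_T$ is also zero. By Gaussianity, $u$ is independent of $z$. Its PSD is $\Psi(\Phi_{AA}+I)\Psi=\Psi$.

We have $1\le\det(I+\Phi_{AA})\le(1+B)^2$. The formula for the inverse of a $2\times2$ matrix now gives the Hölder bounds and the bound on $\Psi_{ij}$. The last assertion follows from (A3). ∎

For the next two lemmas put $\eta=\beta n^{-2\alpha}$, and let $\nu$ satisfy
$$\nu\ge1,\qquad \nu+\ln M\le K,\qquad\text{with }\eta\le1\text{ and }n\ge C. \tag{4}$$
In particular $K\ge1$, so $m\asymp n$.

**Lemma 2.** *We can write $y_k=\zeta_k+b_k$ and $y'_k=\zeta'_k+b'_k$, where $b$ and $b'$ are functions of $z$, so that the following hold.*

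*(i) With probability at least $1-e^{-\nu}$, every band satisfies $\sum_{k\in\mathrm{band}}(|b_k|^2+|b_k'|^2)\le C\eta K$.*

*(ii) Given $z$, the vector $(\zeta,\zeta')$ is centered Gaussian with covariance at most $CI$. The cross-covariance of $\zeta$ and $\zeta'$ has norm at most $Cm^{-1/2}$.*

*(iii) For $f$ in cell $k$, $\|\mathbb E[\zeta_k\zeta_k^H\mid z]-\Psi(f)\|\le Cm^{-1/2}$. The same holds for $\zeta'_k$.*

*Proof.* Let $\hat h(f)=\sum_th_m(t)e^{\mathrm i2\pi ft}$. Since $h$ is smooth with compact support, Poisson summation gives
$$|\hat h(f)|\le C\sqrt m\,(1+m|f|_{\mathbb T})^{-\alpha-2}. \tag{5}$$
Put $\omega_k(f)=(1+m|f-k/m|_{\mathbb T})^{-2}$. Then $\sum_k\omega_k\le C$ and $\int_0^1\omega_k\le2/m$. By Cauchy–Schwarz, any numbers $a_k$ satisfy
$$\int_0^1\Big(\sum_k|a_k|\sqrt m\,\omega_k(f)\Big)^2df\le C\sum_k|a_k|^2. \tag{6}$$

For each $k$, choose $G_k(f)=\sum_{\ell=0}^qG_{k,\ell}e^{-\mathrm i2\pi\ell f}$ to have the same derivatives of orders $0,\dots,q$ as $G$ at $k/m$. This is a Vandermonde system for the unknowns $G_{k,\ell}e^{-\mathrm i2\pi\ell k/m}$, and its matrix does not depend on $k$. Hence $\|G_{k,\ell}\|\le C$. Taylor's theorem gives
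$$\|G(f)-G_k(f)\|\le C|f-k/m|_{\mathbb T}^\alpha. \tag{7}$$

Write $z(t)=\int_0^1e^{\mathrm i2\pi ft}\,dZ(f)$. Then
$$D_{s,k}[G*z]=\sum_{\ell=0}^qG_{k,\ell}D_{s,k}[z(\cdot-\ell)]+\rho_{s,k},$$
where
$$\rho_{s,k}=\int_0^1e^{\mathrm i2\pi fsm}\,\hat h(f-k/m)\,(G-G_k)(f)\,dZ(f).$$
The sum over $\ell$ is cancelled by (1). Thus $y_k=\zeta_k+b_k$ with
$$\zeta_k=\sum_sv_{k,s}D_{s,k}[u],\qquad b_k=\sum_sv_{k,s}\rho_{s,k}.$$
The primed quantities are defined in the same way.

(i) By (5) and (7), the integrand of $\rho_{s,k}$ has norm at most $Cm^{-\alpha}\sqrt m\,\omega_k$. By (6), the centered Gaussian vector $(\rho_{s,k})$ has covariance at most
$$C(\beta+1)m^{-2\alpha}I\preceq C\eta I.$$
Although $v_k$ depends on $z$, we always have $|b_k|^2\le\sum_s|\rho_{s,k}|^2$. Apply (G1) to the at most $CK$ coordinates belonging to each band, with $\nu+\ln M$ in place of $\nu$. A union bound and (4) give (i).

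(ii) Given $z$, the vectors $v_k$ are fixed and the law of $u$ is unchanged. The frequency response of the functional defining $\zeta_k$ is
$$\gamma_k(f)=\hat h(f-k/m)\sum_sv_{k,s}e^{\mathrm i2\pi fsm},\qquad|\gamma_k|\le C\sqrt m\,\omega_k .$$
By (6) and Parseval's identity, a real linear functional of $\zeta$ with unit norm has the form $\sum_ta(t)^\top u(t)$ with $\sum_t|a(t)|^2\le C$. Its variance is at most $C$ because $\Psi\preceq I$. The same holds for $\zeta'$, with weights $a'$.

The covariance of two such functionals is $\int_0^1\hat a^\top\Psi\,\overline{\hat a'}\,df$, where $\hat a(f)=\sum_ta(t)e^{\mathrm i2\pi ft}$. The supports of $a$ and $a'$ are more than $m$ apart. So the integral is unchanged if we subtract from $\Psi$ a trigonometric polynomial of degree at most $m$. Since $\alpha\ge1/2$, the function $\Psi$ is Hölder of order $1/2$. By Jackson's theorem, some such polynomial is uniformly within $Cm^{-1/2}$ of $\Psi$. This proves (ii).

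(iii) The segments are disjoint and $|v_k|=1$, so $\int|\gamma_k|^2=1$. Also $\mathbb E[\zeta_k\zeta_k^H\mid z]=\int\Psi|\gamma_k|^2$. For $f$ in cell $k$, the error is therefore at most
$$C\int_0^1m\,\omega_k(f')^2\,|f'-f|_{\mathbb T}^{1/2}\,df'\le Cm^{-1/2}.\qquad∎$$

The remainders $b_k$ have size $\sqrt\eta$. Because $\zeta$ is centered given $z$, they bias the periodogram only by $O(\eta)$. This is what makes the next bounds sharp.

**Lemma 3.** *Let $\mu=\|\mathcal P\Psi_{ij}\|_2$. With probability at least $1-3e^{-\nu}$,*
$$\|\hat\Psi-\Psi\|_2\le C\Big(M^{-\alpha}+\eta+\sqrt{\frac{M+\nu}n}\Big), \tag{8}$$
$$|Q-\mu^2|\le\frac{\mu^2}2+C\Big(\eta^2+\frac{\nu+\sqrt{M\nu}}n+\frac M{n^{3/2}}\Big). \tag{9}$$

*Proof.* Expansion in Legendre polynomials on each band, and Taylor's theorem, give
$$\sup_{\rm band}|\mathcal Pg|\le CM\int_{\rm band}|g|,\qquad\|g-\mathcal Pg\|_2\le C\|g\|_{C^\alpha}M^{-\alpha}. \tag{10}$$
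Fix $z$ in the event of Lemma 2(i). All moments below are conditional on $z$.

*Mean.* We have $\mathbb Ey_ky_k^H=\mathbb E\zeta_k\zeta_k^H+b_kb_k^H$. Lemma 2 and (10) give
$$\|\mathbb E\hat\Psi-\mathcal P\Psi\|_2\le\varepsilon:=C(\eta+m^{-1/2}), \tag{11}$$
and likewise for $\hat\Psi'$.

*Derivative.* Let $Y^2$ be the maximum over the bands of $\sum_{k\in\mathrm{band}}(|y_k|^2+|y'_k|^2)$. By (10), the derivative of $\hat\Psi$ in a direction $\dot y$ is bounded on each band by
$$\frac CK\sum_{k\in\mathrm{band}}|y_k||\dot y_k|\le\frac{CY}K\Big(\sum_{k\in\mathrm{band}}|\dot y_k|^2\Big)^{1/2}.$$
Square this and integrate over the bands. The maps $y\mapsto\hat\Psi$ and $y'\mapsto\hat\Psi'$, with values in $L^2$, thus have derivatives of norm at most $U:=CY/\sqrt{mK}$. By Lemma 2, (G1) and (4),
$$\|Y\|_{L^{4\nu}}\le C\sqrt{K+\ln M+\nu}\le C\sqrt K,\qquad\text{so}\qquad\|U\|_{L^{4\nu}}\le Cm^{-1/2}. \tag{12}$$

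*Proof of (8).* Put $F=\|\hat\Psi-\mathbb E\hat\Psi\|_2$. The function $\hat\Psi$ lies in a real space of dimension at most $CM$. By (G2) and (12), each of its coordinates in an orthonormal basis has variance at most $C/m$. Hence $\mathbb EF^2\le CM/m$. Since $|\nabla F|\le U$, another application of (G2) gives
$$\|F\|_{L^{4\nu}}\le C\sqrt{(M+\nu)/m}. \tag{13}$$
By Markov's inequality, (10) and (11), the bound (8) holds outside an event of probability $e^{-4\nu}$.

*Proof of (9).* The statistic $Q$ is a sum of at most $CM$ products of a coordinate of $\hat\Psi_{ij}$ and the corresponding coordinate of $\hat\Psi'_{ij}$. By (G3), Lemma 2(ii) and (12), the two factors of each product have covariance at most $Cm^{-3/2}$ in modulus. Together with (11), this gives
$$|\mathbb EQ-\mu^2|\le2\mu\varepsilon+\varepsilon^2+CMm^{-3/2}.$$
Next, $|\nabla Q|\le U(\|\hat\Psi_{ij}\|_2+\|\hat\Psi_{ij}'\|_2)$. By (G2), Cauchy–Schwarz and (11)–(13),
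$$\|Q-\mathbb EQ\|_{L^{2\nu}}\le C\sqrt{\frac\nu m}\Big(\mu+\varepsilon+\sqrt{\frac{M+\nu}m}\Big).$$
Outside an event of probability $e^{-2\nu}$, we obtain
$$|Q-\mu^2|\le C\mu\Big(\varepsilon+\sqrt{\frac\nu m}\Big)+C\Big(\varepsilon^2+\frac{\nu+\sqrt{M\nu}}m+\frac M{m^{3/2}}\Big).$$
The first term is at most $\mu^2/2+C(\varepsilon^2+\nu/m)$, which proves (9). ∎

### 6.2. Upper bounds

There are at most $p^{4d+2}$ choices of a pair and a conditioning set. Hence (8) and (9) hold for all admissible choices simultaneously with probability at least $1-3p^{4d+2}e^{-\nu}$.

**Proof of Theorem 1(a).** Take $\nu=(4d+4)\ln p$. The failure probability is then at most $3/p^2\le1/p$.

For a non-edge, $\mu=0$. For an edge, Lemma 1 and (10) give $\mu\ge\kappa_0-CM^{-\alpha}$. Choose $C_1$ so that this is at least $\kappa_0/2$.

Let $n\ge C_2N$ with $C_2\ge1$. Since $\alpha\ge1/2$,
$$\eta\le\frac\kappa{C_2},\qquad\frac{\nu+\sqrt{M\nu}}n\le\frac{C\kappa^2}{C_2},\qquad\frac M{n^{3/2}}\le\frac{C\kappa^{3-1/(4\alpha)}}{C_2}\le\frac{C\kappa^2}{C_2}.$$
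Also $M\le C\kappa^{-2}$, so
$$K+1\ge cn\kappa^2\ge cC_2\big(\ln p+\kappa^{-1/(2\alpha)}\big).$$
For large $C_2$, condition (4) holds and the last term of (9) is at most $\kappa_0^2/32$. Every admissible set then gives $Q\ge3\kappa_0^2/32$ for an edge and $Q\le\kappa_0^2/32$ for a non-edge.

For an edge, take $T=T_A$ in (2). Every union $T\cup T'$ is admissible, so the edge is selected. For a non-edge and any $T$, the choice $T'=T_A$ makes the union admissible, so the pair is not selected. ∎

**Proof of the upper bound in Theorem 2.** Both $\Phi$ and the estimator have bounded entries and at most $d+1$ nonzero entries per row. The normalized loss is therefore always at most $C$. We may assume that $\eta\le1$ and $\delta^2\le c_1$.

Take $\nu=(4d+2)\ln p+\ln n$. Then $\nu\le Cn\delta^2$, and the failure probability is at most $3/n\le3\delta^2$. Since $\alpha\ge1/2$, we have $M\le2c_1\delta^{-2}$, and so $K+1\ge cn\delta^2/c_1$. Also $n\ge1/c_1$. Thus (4) holds if $c_1$ is small enough.

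We have $M^{-\alpha}\le C\delta$. We also have $M/n\le C\delta^2$, because $\delta^{2+1/\alpha}\ge1/n$. The right side of (8) is therefore at most $C(\delta+\eta)$.

Eigenvalue clipping is the Frobenius projection onto a convex set containing $\Psi(f)$, and inversion is Lipschitz on that set. Every admissible set thus estimates $\Phi_{AA}$ with $L^2$ error at most $\Delta:=C(\delta+\eta)$.

At $T=T_A$ the criterion in (3) is at most $2\Delta$. The same then holds at $\hat T$. Since $\hat T\cup T_A$ is admissible, $\|\hat\Phi_{AA}^{\hat T}-\Phi_{AA}\|_2\le3\Delta$.

Finally, suppose a true edge is discarded from a row. Then some non-edge is kept in that row, and its estimated norm is at most $3\Delta$. The discarded entry therefore has true norm at most $6\Delta$. The squared error in every row is at most $C\Delta^2$, which proves the bound. ∎

### 6.3. Lower bounds

In the examples below, all unspecified components are independent unit white noises.

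**Proof of Theorem 1(c).** The idea is that a faint echo of a high-variance series, arriving from before the record begins, acts as a hidden common cause.

Let $x_1$ be white with variance $\sigma^2=\beta/8$. Put $a=4\sqrt{\kappa/\beta}$, so that $a^2\sigma^2=2\kappa$ and $a^2\le1/2$. Let $u_0,u_2,u_3$ be unit white noises, independent of one another and of $x_1$. The first model is
$$x_2(t)=x_1(t)+a\,x_1(t-n)+u_2(t),\qquad x_3(t)=x_1(t)-a\,x_1(t-n)+u_3(t).$$
The second model is
$$x_2(t)=x_1(t)+\sqrt{2\kappa}\,u_0(t)+u_2(t),\qquad x_3(t)=x_1(t)-\sqrt{2\kappa}\,u_0(t)+u_3(t).$$
For $0\le t<n$, the variables $a\,x_1(t-n)$ are i.i.d. $\mathcal N(0,2\kappa)$ and independent of $x_1(0),\dots,x_1(n-1)$. The two records therefore have the same law.

Put $\theta=a\,e^{-\mathrm i2\pi nf}$ and $\gamma=2\kappa/(1+4\kappa)$, so that $\gamma\ge\kappa$. The two inverse PSDs are
$$
\begin{pmatrix}\sigma^{-2}+2+2a^2&-1-\bar\theta&-1+\bar\theta\\-1-\theta&1&0\\-1+\theta&0&1\end{pmatrix},
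\qquad
\begin{pmatrix}\sigma^{-2}+2&-1&-1\\-1&1-\gamma&\gamma\\-1&\gamma&1-\gamma\end{pmatrix}.
$$
The first graph is a path and the second is a triangle. Both satisfy (A2) and (A4). In both models the $3\times3$ PSD has trace $3\sigma^2+4\kappa+2\le\beta$, so (A3) holds. If $n\le(\beta/\kappa)^{1/(2\alpha)}$, then $an^\alpha\le4$, and (A1) holds for $B\ge B_0(\alpha)$. ∎

**Proof of Theorem 1(b).** Put $M=\lceil\kappa^{-1/\alpha}\rceil$. In view of part (c), it suffices to treat
$$n\kappa^2\le c_2\big(\ln p+\sqrt{M\ln p}\big) \tag{14}$$
for a small constant $c_2$. We use a mixture of the kind introduced by Ingster [14].

For $\xi\in\{\pm1\}^M$ and $|f|\le1/2$, define
$$g_\xi(f)=\sum_{b=1}^M\xi_bg_b(f),\qquad g_b(f)=\kappa\,h(2M|f|-b+1). \tag{15}$$
The $g_b$ have disjoint supports and $\|g_b\|_2^2=\kappa^2/M$. Also $|g_\xi|\le2\kappa\le1/2$, and $\|g_\xi\|_{C^\alpha}$ is bounded in terms of $\alpha$ alone. Two unit white series with cross-spectrum $g_\xi$ have inverse PSD
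$$\frac1{1-g_\xi^2}\begin{pmatrix}1&-g_\xi\\-g_\xi&1\end{pmatrix},$$
so (A1)–(A4) hold.

Under the null hypothesis, $S=I$ and the graph is empty. Under the alternative, one of $\lfloor p/2\rfloor$ fixed disjoint pairs is chosen uniformly and given cross-spectrum $g_\xi$, with $\xi$ uniform.

Let $\Gamma_\xi$ be the $n\times n$ Toeplitz matrix with symbol $g_\xi$. Then $\|\Gamma_\xi\|\le2\kappa$ and $\|\Gamma_\xi\|_F^2\le n\kappa^2$. Let $L_\xi$ be the likelihood ratio for a given pair. A Gaussian integral and the power series of the log-determinant give
$$\mathbb E_0L_\xi L_{\xi'}=\det(I-\Gamma_\xi\Gamma_{\xi'})^{-1}\le\exp\big(\operatorname{tr}\Gamma_\xi\Gamma_{\xi'}+4n\kappa^4\big).$$

Write $\operatorname{tr}\Gamma_\xi\Gamma_{\xi'}=\xi^\top\Theta\xi'$, where $\Theta$ is the Gram matrix of the Toeplitz matrices of the $g_b$. A Toeplitz matrix with symbol $g$ has squared Frobenius norm at most $n\|g\|_2^2$. Hence $\|\Theta\|\le n\kappa^2/M$. We have $\xi^\top\Theta\xi'\le M\|\Theta\|$ and $\mathbb E_\xi e^{\xi^\top\Theta\xi'}\le e^{|\Theta\xi'|^2/2}$. Therefore
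$$\mathbb E_{\xi,\xi'}\mathbb E_0L_\xi L_{\xi'}\le\exp\Big(\min\Big\{n\kappa^2,\frac{n^2\kappa^4}{2M}\Big\}+4n\kappa^4\Big)\le p^{Cc_2}.$$
The last step uses (14) and $\kappa^2\sqrt M\le1$.

Different pairs are independent under the null. The $\chi^2$ divergence of the mixture from the null is thus at most $(p^{Cc_2}-1)/\lfloor p/2\rfloor$. For small $c_2$ this is at most $1/9$ for all $p\ge3$. The total variation distance is then at most $1/6$, so every test has an error probability of at least $1/3$. A graph estimator gives a test by checking whether its graph is empty. ∎

**Proof of the lower bound in Theorem 2.** It suffices to obtain each of the three terms separately, truncated at one.

*The term $\beta^2n^{-4\alpha}$.* Take $\kappa=\min\{1/4,\beta n^{-2\alpha}\}$, and use $\lfloor p/3\rfloor$ independent copies of each model in the proof of Theorem 1(c). The two records have the same law. Their inverse PSDs are at squared distance at least $\lfloor p/3\rfloor\kappa^2$. The normalized risk is therefore at least $c\kappa^2$.

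*The term $n^{-2\alpha/(2\alpha+1)}$.* Use (15) with $M=\lceil n^{1/(2\alpha+1)}\rceil$ and $\kappa=c_3M^{-\alpha}$. Give each of the $\lfloor p/2\rfloor$ pairs its own sign vector. The covariance matrices of the record have eigenvalues in $[1/2,3/2]$. Changing one sign therefore gives a Kullback–Leibler divergence of at most $Cn\kappa^2/M\le Cc_3^2$. The squared distance between two inverse PSDs is at least $\kappa^2/M$ times the Hamming distance between their signs. For small $c_3$, Assouad's lemma [22] gives a normalized risk of at least $c\kappa^2$.

*The term $(\ln p)/n$.* For bounded $p$ the preceding term dominates, so we may assume that $r=\lfloor p/2\rfloor$ is large. For each $r\times r$ permutation matrix $\Pi$, take white noise with covariance
$$\begin{pmatrix}I&\kappa\Pi\\\kappa\Pi^\top&I\end{pmatrix},\qquad\kappa^2=\min\Big\{\frac1{16},\frac{c_4\ln p}n\Big\}.$$
The divergence of the record from standard white noise is at most $nr\kappa^2$. At most $2^r\lfloor r/2\rfloor!$ permutations agree with a given one in more than half of the positions. Greedy selection thus gives at least $e^{cr\ln r}$ permutations that differ pairwise in at least $r/2$ positions. Their inverse PSDs are at squared distance at least $r\kappa^2$. For small $c_4$, Fano's inequality [22] gives a normalized risk of at least $c\kappa^2$. ∎

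## 7. Conclusions

For Gaussian time series of bounded degree with an inverse PSD of Hölder order $\alpha\ge1/2$, we found the minimax record length for graph recovery and the minimax Frobenius risk. In both problems the eigenvalue bound $\beta$ acts through the single quantity $\beta n^{-2\alpha}$. Weaker edges can be imitated exactly by echoes from outside the record, and the residual periodogram keeps its bias at this level.

Three questions remain open: the optimal dependence on a growing degree, the case $\alpha<1/2$, and whether a log-sum or other penalized program can replace the $p^{O(d)}$ search while keeping these rates.
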